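# Online Selection of Generative Models at the Cost of a Single Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing $G$ generative models offline takes $G$ evaluations. We show that matching the best mixture of the models costs roughly one evaluation, for every Lipschitz convex score. Suppose that samples take $K$ possible values and that $n$ samples bring the bias of the empirical score below $\varepsilon$. Then $O((G+n\log(K/\varepsilon))/\varepsilon^2)$ samples in total suffice to match the best mixture within $O(\varepsilon\log(1/\varepsilon))$, even if the models drift adversarially.

This follows from a general theorem on online learning that does not assume uniform convergence. Consider any decision problem with $K$ outcomes and bounded payoffs. If the regret against i.i.d. data of known law is $O(T^{1-\alpha})$, where $0<\alpha\le1/2$, then the adversarial regret is $O(T^{1/(1+\alpha)})$ up to logarithmic factors in $K$ and $T$. We prove that this exponent is optimal. In particular, $\sqrt T$ regret on i.i.d. data guarantees $T^{2/3}$ regret on arbitrary data, and no smaller power of $T$.

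## 1 INTRODUCTION

A generative model is usually scored by drawing a large batch of samples and computing a statistic such as the Fréchet Distance (FD) or the Inception Score (IS). The batch must be large because these scores are nonlinear functions of a distribution, so their empirical versions are biased.

Hu, Leung and Farnia (2025) proposed to reduce the cost of comparing models by treating them as the arms of a bandit. They derived one confidence bound for FD and another for IS. Rezaei, Farnia and Li (2025) changed the goal to producing a pool of samples that scores as well as the best mixture of the models, and treated quadratic kernel scores. Each of these analyses relies on the formula of a particular score.

We ask what online selection can save for a general score. The only quantitative information we use is the number of samples that an offline evaluation of one model requires. We prove that, up to a factor equal to the number of bits in a sample, this cost is paid once and shared by all the models.

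The argument goes through online learning. A convex score is the payoff of the best *critic* in some class. If a good critic can be learned online, model selection becomes an ordinary bandit problem. However, the critic is trained on adaptively collected data, while an offline guarantee concerns only i.i.d. data. That guarantee also concerns only the value of the best critic. It does not say that the class of critics converges uniformly, which is what the usual arguments need. Our main theorem bridges this gap.

Our contributions are the following.

- We bound the minimax regret of every bounded online decision problem with finitely many outcomes in terms of its i.i.d. bias alone (Theorem 1).
- We give a selection algorithm whose sample complexity is additive in the number of models and the cost of an evaluation (Theorem 2). Against drifting models, its regret is minimax optimal up to a factor depending only on the range of the score (Theorem 3).
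- We show that the exponent $1/(1+\alpha)$ cannot be improved (Theorem 4), and that no additive bound is possible if a single model must be returned (Proposition 1).

The results concern sample complexity. The general critic is not computationally efficient.

## 2 RELATED WORK

**Statistical evaluation of generative models.** Chen et al. (2026) determine the sample complexity of estimating FD between Gaussians. Aiyer et al. (2026a,b) relate the evaluability of integral probability metrics to the fat-shattering dimension. We take the cost of an evaluation as given and study the cost of selection.

**Online selection with nonlinear scores.** Tran-Thanh and Yu (2014) and Hu et al. (2025) estimate the score of each arm separately. Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) learn mixtures for specific scores. Playing a bandit algorithm against an online dual learner is a known method (Agrawal and Devanur, 2014; Immorlica et al., 2019), and our algorithm is an instance of it. The new part is that a good dual learner always exists.

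**Learning from several distributions.** Additive sample complexities are known in multi-distribution learning for finite classes (Haghtalab et al., 2022) and for classes with uniform convergence (Zhang et al., 2024; Peng, 2024). For fixed distributions and VC classes, these bounds are sharper than ours and do not involve $K$.

**Statistical versus online learning.** Abernethy et al. (2009) write minimax regret as a supremum over stochastic processes, so that i.i.d. processes give a lower bound. To our knowledge, no converse was known for general decision problems. Under uniform convergence on a finite domain, a converse follows from covering numbers (Alon et al., 1997) and sequential chaining (Rakhlin et al., 2015). But uniform convergence can fail even for problems with $\sqrt T$ regret (Shalev-Shwartz et al., 2010). Blanc and Valiant (2025) compare adaptive and oblivious corruption of data, also at a cost polylogarithmic in the domain size.

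**Sources of the techniques.** We use tangent sequences as in Rakhlin et al. (2015). Our use of leave-one-out prediction follows Haussler et al. (1994) and, for data-dependent classes, Alon et al. (2021). Revealing a sample through weak signals is a discrete form of stochastic localization (Eldan, 2013). The lower bound uses a variant of tree codes (Schulman, 1996).

## 3 PRELIMINARIES

Samples lie in a finite set $\mathcal X$ of size $K\ge2$, so $\log_2K$ is the number of bits in a sample or in its embedding. We write $\mu f=\sum_x\mu(x)f(x)$. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.1 Convex Scores

A *score* is a function
$$F(\mu)=\max_{f\in\mathcal F}\mu f,$$
where $\mathcal F\subseteq[0,1]^{\mathcal X}$ is a nonempty compact set of critics. Lower scores are better. Passing to the convex hull does not change $F$, so we take $\mathcal F$ convex. On probability distributions, $F$ is convex and 1-Lipschitz in total variation. By convex duality, every convex function that is Lipschitz in total variation has this form after an affine rescaling. Examples are integral probability metrics with bounded test functions and transport costs to a reference distribution.

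IS and FD are covered after a truncation at level $\eta\in(0,1/2]$. With $d$ classes,
$$-\log\mathrm{IS}(P)=\max_q\mathbb E_P[-\mathrm{KL}(p_{Y|X}\|q)].$$
Requiring $q\ge\eta/d$ changes the value by at most $2\eta$ and gives critics of range $\log(d/\eta)$. For data in the unit ball, with real mean $\mu_{\rm r}$ and covariance $\Sigma_{\rm r}$,
$$\mathrm{FD}(P)=\sup_{\|m\|\le1,\ H\succ0,\ \mathrm{Tr}H\le3}\mathbb E_P\Big[\|X-\mu_{\rm r}\|^2+\mathrm{Tr}(\Sigma_{\rm r}-H)-\|H^{-1/2}\Sigma_{\rm r}^{1/2}(X-m)\|^2\Big].$$
Requiring $H\succeq\eta\Sigma_{\rm r}$ changes the value by at most $\eta$ and gives range $O(1/\eta)$.

### 3.2 The Cost of an Offline Evaluation

Let $\widehat P_n$ be the empirical distribution of $n$ i.i.d. samples from $P$. Define
$$b(n)=\sup_P\big\{\mathbb EF(\widehat P_n)-F(P)\big\},\qquad n_\varepsilon=\min\{n:b(n)\le\varepsilon\}.$$
By convexity, $b$ is nonnegative and nonincreasing. Evaluating $G$ models offline with guaranteed bias at most $\varepsilon$ takes $Gn_\varepsilon$ samples.

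## 4 ONLINE MIXING OF GENERATIVE MODELS

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The environment fixes hidden distributions $P_{t,1},\dots,P_{t,G}$, which may depend on the history.
> 2. The algorithm picks a model $g_t\in[G]$.
> 3. The algorithm receives $X_t\sim P_{t,g_t}$ and adds it to its pool.

Let $\widehat P_T=\frac1T\sum_t\delta_{X_t}$ be the pool, and let $w$ range over probability vectors on $[G]$. We define
$$\mathrm{Regret}(T)=T\,\mathbb EF(\widehat P_T)-\min_w\mathbb E\sum_{t=1}^TF\Big(\sum_gw_gP_{t,g}\Big).$$
The models are *fixed* if $P_{t,g}=P_g$ for all $t$. In that case we write $P_w=\sum_gw_gP_g$, and
$$\mathrm{Regret}(T)/T=\mathbb EF(\widehat P_T)-\min_wF(P_w).$$
This is the objective of Rezaei et al. (2025). Its benchmark is at least as good as the best single model.

**The critic's game.** In this game a learner picks $f_t\in\mathcal F$, then sees $X_t$ and earns $f_t(X_t)$. Its regret is $TF(\widehat P_T)-\sum_tf_t(X_t)$. Every full-information decision problem with outcomes in $\mathcal X$, payoffs in $[0,1]$ and randomized decisions has this form. The minimax regret is
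$$V(T)=\sup\ \mathbb E\Big[TF(\widehat P_T)-\sum_{t=1}^TF(P_t)\Big],\tag{1}$$
where the supremum is over all processes $X_1,\dots,X_T$, and $P_t$ is the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ (Abernethy et al., 2009; see Appendix B.1). Restricting (1) to i.i.d. processes gives exactly $Tb(T)$. This is the worst-case regret of a learner who faces i.i.d. data and knows their law.

## 5 FROM OFFLINE EVALUATION TO ONLINE LEARNING

Our main theorem says that the bias under i.i.d. sampling controls the bias under every sampling process. Put
$$S(n)=1+\sum_{j\ge0:\ 2^j<n}\sqrt{2^jb(2^j)}.$$
Since $b\le1$, we have $S(n)^2\le21n$. The proofs for this section are in Appendix A.

**Theorem 1 (Bias under adaptive sampling).** *Let $F$ be any score, and let $\varepsilon\in(0,1/2]$ and $n,T\ge1$ satisfy*
$$b(n)\le\varepsilon,\qquad T\ge\Big(\frac n\varepsilon+\frac{S(n)^2}{\varepsilon^2}\Big)\log\frac K\varepsilon.\tag{2}$$
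*Then every process $X_1,\dots,X_T$ with conditional laws $P_t$ satisfies*
$$\mathbb EF(\widehat P_T)\le\mathbb EF\Big(\frac1T\sum_{t=1}^TP_t\Big)+C\varepsilon\log\frac1\varepsilon.$$
*In particular, $V(T)\le CT\varepsilon\log(1/\varepsilon)$.*

**Corollary 1 (Transfer of rates).** *Let $0<\alpha\le1/2$ and $D\ge1$. If $b(n)\le(D/n)^\alpha$ for all $n$, then for all $T\ge2$,*
$$V(T)\le C\,\big(D\log(KT)\big)^{\frac\alpha{1+\alpha}}\,T^{\frac1{1+\alpha}}\log T.$$

**Idea of the proof.** The first step shows that a nearly optimal critic can be predicted from its values on a short sample. Otherwise we could keep the points at which it is unexpectedly high. These points would have the law of an ordinary sample but too large a score.

The predictions have short descriptions, so martingale concentration applies to them. The resulting bound contains a multiple of the critic's suboptimality. That term can be absorbed when the distribution changes by only a small multiplicative factor. We therefore reach the observed data in $O(\log(1/\varepsilon))$ such small changes.

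## 6 CRITIC-BASED ONLINE SELECTION

All the models train one shared critic, and a bandit algorithm picks the models that this critic penalizes least.

> **Algorithm 1.** Initialize the bandit algorithm INF (Audibert and Bubeck, 2010) with $G$ arms and horizon $T$. For $t=1,\dots,T$:
> 1. Compute the minimax critic $f_t$ from $X_1,\dots,X_{t-1}$ by equation (6).
> 2. Let INF pick $g_t$, and draw $X_t$ from that model.
> 3. Report the loss $f_t(X_t)$ to INF.

**Theorem 2 (Regret of Algorithm 1).** *For every score and every environment,*
$$\mathrm{Regret}(T)\le V(T)+C\sqrt{GT}.$$
*Consequently, for $\varepsilon\in(0,1/2]$, we have $\mathrm{Regret}(T)/T\le C\varepsilon\log(1/\varepsilon)$ as soon as*
$$T\ge\frac{G+22\,n_\varepsilon\log(K/\varepsilon)}{\varepsilon^2}.\tag{3}$$
*For fixed models, the vector $\widehat w$ of selection frequencies also satisfies*
$$\mathbb EF(P_{\widehat w})\le\min_wF(P_w)+\frac{V(T)}T+C\sqrt{\frac{G\log(T+1)}T}.$$

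The proof is in Appendix B. The last statement shows that the learned mixture remains good on fresh samples.

**Remark 1 (Prompt-guided models).** Suppose that the models are fixed, prompts arrive i.i.d., and $\Pi$ is a finite set of rules that assign models to prompts. Replace INF by EXP4 (Auer et al., 2002). The same proof bounds the regret against the best mixture of rules by $V(T)+C\sqrt{GT\log(2|\Pi|)}$.

## 7 LOWER BOUNDS

The proofs for this section are in Appendix C. Let $\omega=\max_PF(P)-\min_PF(P)$.

**Theorem 3 (Both terms are necessary).** *Fix any score, any algorithm and $T\ge G\ge2$. Some environment forces*
$$\mathrm{Regret}(T)\ge\max\big\{V(T),\ \omega^2\sqrt{GT}/100\big\}.$$
*With fixed models, the same holds with $Tb(T)$ in place of $V(T)$.*

Thus average regret $\varepsilon$ requires both $T\ge n_\varepsilon$ and $T=\Omega(\omega^4G/\varepsilon^2)$, even for fixed models.

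Corollary 1 turns i.i.d. regret $T^{1-\alpha}$ into the larger power $T^{1/(1+\alpha)}$. The next theorem shows that this loss really occurs.

**Theorem 4 (The exponent is optimal).** *For all $0<\alpha\le1/2$ and $1\le D\le T$, there is a score on at most $96T^5$ outcomes such that*
$$b(n)\le C\Big(\frac{D\log(2T)}n\Big)^\alpha\ \text{ for all }n,\qquad V(T)\ge\frac1{24}D^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}.$$

**Remark 2 (The factor $\log K$).** Threshold classification on $d$ disjoint copies of $[2^r]$ has $K=d2^{r+1}$ and $b(n)=O(\sqrt{d/n})$. Binary search with random labels gives $V(dr)\ge dr/2$ (Littlestone, 1988). So the product $n\log K$ in (2) is needed already at constant accuracy.

Finally, the additive bound (3) depends on the freedom to mix.

**Proposition 1 (Returning one model).** *For all $d\ge1$ and $G\ge10$, there is a score with $K\le400d^4$ and $b(n)\le\sqrt{d\log(20d^2)/(2n)}$ that has the following property. Any algorithm that draws at most $Gd/10$ samples and returns one model fails on some fixed models: with probability at least $3/4$, the returned score exceeds the best model's score by at least $0.9$.*

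## 8 CONCLUSION

For every Lipschitz convex score on a finite sample space, the accuracy of offline evaluation controls online learning against arbitrary data, and we have determined the worst-case exponent of this transfer. As a result, competing with all mixtures of $G$ models has a cost that is additive in $G$ and in the cost of one evaluation.

Two questions remain open. First, Theorem 4 and Remark 2 use drifting data. For fixed models, we do not know whether the factor $\log K$ or the loss in the exponent is necessary. Second, our critic is computed by backward induction, which is impractical. Any score-specific online critic can replace it, and it would be useful to know which scores admit an efficient one.

## A PROOFS IN SECTION 5: BIAS UNDER ADAPTIVE SAMPLING

Call a pair of random distributions $(\mu,\mu')$ a *small step* if
$$\mu=\frac1T\sum_{t=1}^T\nu_t,\qquad\mu'=\frac1T\sum_{t=1}^T\nu_t',$$
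where the random distributions $\nu_t,\nu_t'$ satisfy the following conditions for some filtration $\mathcal H_1\subseteq\dots\subseteq\mathcal H_{T+1}$:

- $\nu_t$ is $\mathcal H_t$-measurable and $\nu_t'$ is $\mathcal H_{t+1}$-measurable;
- $\mathbb E[\nu_t'\mid\mathcal H_t]=\nu_t$;
- $|\nu_t'(x)-\nu_t(x)|\le\gamma\nu_t(x)$ for all $x$, where $\gamma=1/16$.

**Lemma 1 (One small step).** *Under (2), every small step satisfies $\mathbb EF(\mu')\le\mathbb EF(\mu)+3\varepsilon$.*

We deduce the theorem first, and prove this lemma in Appendix A.3.

### A.1 Proof of Theorem 1

**(1) A tangent sequence.** Realize the process as follows. At round $t$, draw $A_t,B_t$ independently from $P_t$, and draw a fair sign $\sigma_t$. Set $(X_t,X_t')=(A_t,B_t)$ if $\sigma_t=1$, and $(X_t,X_t')=(B_t,A_t)$ otherwise. The law $P_t$ depends only on $X_1,\dots,X_{t-1}$. Hence, given $X_1,\dots,X_T$, the $X_t'$ are independent with laws $P_t$. Write
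$$\widehat P_T'=\frac1T\sum_t\delta_{X_t'},\qquad\overline P=\frac1T\sum_tP_t.$$

Condition on $X_1,\dots,X_T$, and draw $I_1,\dots,I_n$ independently and uniformly from $[T]$. Jensen's inequality gives
$$\mathbb EF(\widehat P_T')\le\mathbb EF\Big(\frac1n\sum_i\delta_{X'_{I_i}}\Big).$$
Whenever $I_i$ repeats an earlier index, replace $X'_{I_i}$ by a fresh draw from $P_{I_i}$. This changes an expected fraction at most $n/T$ of the points, and it produces an i.i.d. sample from $\overline P$. Removing the conditioning, we get
$$\mathbb EF(\widehat P_T')\le\mathbb EF(\overline P)+b(n)+n/T\le\mathbb EF(\overline P)+2\varepsilon.\tag{4}$$

**(2) Revealing the signs slowly.** For each $t$, generate $R$ reports of $\sigma_t$, each correct independently with probability $17/33$. Let $\mathcal H_t^r$ be generated by all variables of the rounds before $t$, the pair $(A_t,B_t)$, and the first $r$ reports of $\sigma_t$. Let $\mathcal H^r_{T+1}$ contain all variables. Put
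$$\nu_t^r=\mathbb E[\delta_{X_t}\mid\mathcal H_t^r],\qquad\mu^r=\frac1T\sum_t\nu_t^r.$$
By Bayes' rule, one report multiplies each posterior probability by a factor in $[16/17,17/16]$. So $(\mu^r,\mu^{r+1})$ is a small step for the filtration $(\mathcal H_t^r)_t$. Lemma 1 gives
$$\mathbb EF(\mu^R)\le\mathbb EF(\mu^0)+3R\varepsilon.$$

Let $\pi$ be the posterior probability of $\sigma_t=1$ after all $R$ reports. The expected posterior weight of the wrong sign is
$$\mathbb E[2\pi(1-\pi)]\le\mathbb E\sqrt{\pi(1-\pi)}=\frac12\Big(\frac{2\sqrt{16\cdot17}}{33}\Big)^R.$$
This is at most $\varepsilon$ for some $R\le C\log(1/\varepsilon)$. For this $R$, the Lipschitz property gives $\mathbb EF(\widehat P_T)\le\mathbb EF(\mu^R)+\varepsilon$.

**(3) Combining the bounds.** Since $\mu^0=(\widehat P_T+\widehat P_T')/2$, convexity gives
$$\mathbb EF(\widehat P_T)\le\tfrac12\mathbb EF(\widehat P_T)+\tfrac12\mathbb EF(\widehat P_T')+(3R+1)\varepsilon.$$
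Together with (4), this yields $\mathbb EF(\widehat P_T)\le\mathbb EF(\overline P)+(6R+4)\varepsilon$. The bound on $V(T)$ follows because $TF(\overline P)\le\sum_tF(P_t)$. ∎

### A.2 Prediction and Concentration

**Lemma 2 (Nearly optimal critics are predictable).** *Let $\mu$ be a random distribution, and let $\varphi$ be a random function from $\mathcal X$ to a fixed finite subset of $[0,1]$. Assume that $Q\varphi\le F(Q)$ for all distributions $Q$, and put $\zeta=\mathbb E[F(\mu)-\mu\varphi]$. Given $(\mu,\varphi)$, let $Y_1,Y_2,\dots$ be i.i.d. from $\mu$.*

*For every $m\ge1$, there is a function $\psi:\mathcal X\to[0,1]$, determined by $(Y_i,\varphi(Y_i))_{i<2m}$, such that*
$$\mathbb E\,\mu|\varphi-\psi|\le2b(m)+2\zeta.$$

*Proof.* Write $Z_i=\varphi(Y_i)$. Let $\psi(x)$ be a conditional median of $Z_{2m}$ given $(Y_i,Z_i)_{i<2m}$ and $Y_{2m}=x$. Set $\psi(x)=0$ if this event has probability zero. Put
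$$e=\mathbb E|Z_{2m}-\psi(Y_{2m})|=\mathbb E\,\mu|\varphi-\psi|.$$
The pairs $(Y_i,Z_i)$ are exchangeable, and medians minimize absolute error. So for each $i\le2m$, any prediction of $Z_i$ from $Y_1,\dots,Y_{2m}$ and the other $2m-1$ labels has mean absolute error at least $e$.

For $i\le m$, let $\mathcal G_i$ be generated by $Y_1,\dots,Y_{2m}$ and $Z_1,\dots,Z_{2i-1}$. Let $M_i$ be a conditional median of $Z_{2i}$ given $\mathcal G_i$. Let $\xi_i$ be the sign of $Z_{2i}-M_i$, with ties broken by fresh randomness so that $\xi_i$ is fair given $\mathcal G_i$.

The earlier signs depend only on $\mathcal G_i$ and on earlier tie-breakers. Hence $\xi_i$ is still fair given $\mathcal G_i$ and $\xi_1,\dots,\xi_{i-1}$. It follows that $(\xi_1,\dots,\xi_m)$ is independent of $(Y_1,\dots,Y_{2m})$.

Set $W_i=Y_{2i}$ if $\xi_i=1$, and $W_i=Y_{2i-1}$ otherwise. By this independence and by exchangeability, $(W_1,\dots,W_m)$ has the same unconditional law as $(Y_1,\dots,Y_m)$. Therefore
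$$\frac1m\sum_i\mathbb E\varphi(W_i)\le\mathbb EF\Big(\frac1m\sum_i\delta_{W_i}\Big)=\mathbb EF\Big(\frac1m\sum_{i\le m}\delta_{Y_i}\Big)\le\mathbb EF(\mu)+b(m).$$
On the other hand, $Z_{2i-1}$ and $M_i$ are $\mathcal G_i$-measurable, so
$$\mathbb E\varphi(W_i)=\mathbb E\mu\varphi+\tfrac12\mathbb E[\xi_i(Z_{2i}-Z_{2i-1})]=\mathbb E\mu\varphi+\tfrac12\mathbb E|Z_{2i}-M_i|\ge\mathbb E\mu\varphi+\frac e2.$$
The two displays give $e/2\le b(m)+\zeta$. ∎

**Lemma 3 (Functions with short descriptions).** *Let $(\mu,\mu')$ be a small step. Let $h$ be a random element of a fixed family of $M$ functions from $\mathcal X$ to $[-1,1]$, with arbitrary dependence on $(\mu,\mu')$. Then*
$$\mathbb E(\mu'-\mu)h\le\gamma\sqrt{\frac{2\log M}T\,\mathbb E\,\mu|h|}.$$

*Proof.* Fix a function $u$ in the family. Given $\mathcal H_t$, the variable $(\nu_t'-\nu_t)u$ has mean zero and absolute value at most $\gamma\nu_t|u|$. Hoeffding's lemma and $(\nu_t|u|)^2\le\nu_t|u|$ give, for $\lambda>0$,
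$$\mathbb E\exp\Big(\lambda T(\mu'-\mu)u-\tfrac12\lambda^2\gamma^2T\mu|u|\Big)\le1.$$
The exponential at $u=h$ is at most the sum of the exponentials over the family. Jensen's inequality then gives
$$\mathbb E(\mu'-\mu)h\le\frac{\log M}{\lambda T}+\frac{\lambda\gamma^2}2\,\mathbb E\,\mu|h|.$$
Optimizing over $\lambda$ proves the claim. ∎

### A.3 Proof of Lemma 1

Let $f$ be an optimal critic for $\mu'$, and let $\varphi$ be $f$ rounded down to multiples of $\varepsilon$. Put
$$\zeta=\mathbb E[F(\mu)-\mu\varphi]\ge0,\qquad s=\mathbb E(\mu'-\mu)\varphi.$$
Since $F(\mu')\le\mu'\varphi+\varepsilon$, we have
$$\mathbb EF(\mu')-\mathbb EF(\mu)\le s-\zeta+\varepsilon.\tag{5}$$

Given all variables, draw $Y_1,Y_2,\dots$ i.i.d. from $\mu$. Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\psi_j$ be the function given by Lemma 2 with $m=2^j$. Put $h_0=\psi_0$ and $h_j=\psi_j-\psi_{j-1}$ for $j\ge1$. Then
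$$\varphi=(\varphi-\psi_J)+\sum_{j=0}^Jh_j.$$

**The remainder.** We have $|\mu'-\mu|\le\gamma\mu$ pointwise and $b(2^J)\le\varepsilon$. Hence
$$\mathbb E(\mu'-\mu)(\varphi-\psi_J)\le2\gamma(\varepsilon+\zeta).$$

**The increments.** Let $\ell=\log(K/\varepsilon)$. The function $h_j$ is determined by fewer than $2^{j+1}$ labeled points, and each labeled point takes at most $2K/\varepsilon$ values. So $h_j$ belongs to a fixed family with $\log M\le2^{j+2}\ell$. Moreover,
$$\mathbb E\,\mu|h_0|\le1,\qquad\mathbb E\,\mu|h_j|\le4\big(b(2^{j-1})+\zeta\big)\quad(j\ge1).$$
Lemma 3 and the bound $\sum_{2^i<n}2^{i/2}\le3.5\sqrt n$ give
$$\sum_{j=0}^J\mathbb E(\mu'-\mu)h_j\le8\gamma\sqrt{\frac\ell T}\Big(S(n)+3.5\sqrt{n\zeta}\Big)\le8\gamma\Big(\varepsilon+3.5\sqrt{\varepsilon\zeta}\Big),$$
where the last inequality uses (2).

Adding the two bounds and using $2\sqrt{\varepsilon\zeta}\le\varepsilon+\zeta$, we get
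$$s\le16\gamma\zeta+24\gamma\varepsilon=\zeta+\tfrac32\varepsilon.$$
Substituting this into (5) proves the lemma. ∎

### A.4 Proof of Corollary 1

For $\varepsilon\le1/2$, take $n=\lceil D\varepsilon^{-1/\alpha}\rceil$. Then $b(n)\le\varepsilon$ and $n\varepsilon\ge1$. Summing a geometric series gives
$$S(n)^2\le C(1+D^\alpha n^{1-\alpha})\le Cn\varepsilon.$$
So (2) holds whenever $T\ge C_1D\varepsilon^{-1-1/\alpha}\log(K/\varepsilon)$, for a universal constant $C_1\ge1$.

Choose $\varepsilon=(C_1D\log(KT)/T)^{\alpha/(1+\alpha)}$. This is at least $1/T$, so $\log(K/\varepsilon)\le\log(KT)$. If $\varepsilon\le1/2$, Theorem 1 gives the claim. Otherwise it follows from $V(T)\le T$. ∎

## B PROOFS IN SECTION 6: ONLINE SELECTION

### B.1 The Minimax Critic

For count vectors $z$, put $U_T(z)=F(z)$ and
$$U_{t-1}(z)=\max_P\big\{\mathbb E_{X\sim P}U_t(z+\delta_X)-F(P)\big\}.$$
This is the dynamic program for (1). Thus $U_0(0)=V(T)$, and the supremum in (1) is attained. Since $-F(P)=\min_{f\in\mathcal F}(-Pf)$, the minimax theorem gives
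$$U_{t-1}(z)=\min_{f\in\mathcal F}\max_x\big\{U_t(z+\delta_x)-f(x)\big\}.\tag{6}$$
Let $f_t$ attain this minimum at $z=\sum_{s<t}\delta_{X_s}$. Telescoping shows that every sequence satisfies
$$TF(\widehat P_T)\le\sum_tf_t(X_t)+V(T).\tag{7}$$

### B.2 Proof of Theorem 2

We use the following guarantee of INF (Audibert and Bubeck, 2010). For loss vectors $L_t\in[0,1]^G$ that may depend on the past,
$$\mathbb E\sum_tL_t(g_t)\le\min_g\mathbb E\sum_tL_t(g)+C\sqrt{GT}.$$
Take $L_t(g)=f_t(X_{t,g})$, where $X_{t,g}\sim P_{t,g}$ is the sample that model $g$ would produce. The critic $f_t$ depends only on the past. So for every $w$,
$$\min_g\mathbb E\sum_tL_t(g)\le\mathbb E\sum_t\sum_gw_gP_{t,g}f_t\le\mathbb E\sum_tF\Big(\sum_gw_gP_{t,g}\Big).$$
Together with (7), this proves the first claim. The second follows from Theorem 1 with $n=n_\varepsilon$, because $S(n)^2\le21n$.

For the last claim, note that $\widehat w$ takes at most $(T+1)^G$ values. For each such value $w$, fix an optimal critic $f^w$ for $P_w$. For a fixed $f$,
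$$T(P_{\widehat w}-\widehat P_T)f=\sum_t\big(P_{g_t}f-f(X_t)\big)$$
is a sum of martingale differences, each with conditional range at most one. The maximal form of the Azuma–Hoeffding inequality gives
$$\mathbb EF(P_{\widehat w})-\mathbb EF(\widehat P_T)\le\mathbb E\max_w(P_{\widehat w}-\widehat P_T)f^w\le\sqrt{\frac{G\log(T+1)}{2T}}.\qquad∎$$

## C PROOFS IN SECTION 7: LOWER BOUNDS

### C.1 Proof of Theorem 3

If all models have the same law at every round, the algorithm's choices are irrelevant. A process attaining (1) then gives regret $V(T)$, and a fixed law attaining $b(T)$ gives regret $Tb(T)$.

For the other term, assume $\omega>0$. Let $Q_0$ minimize $F$, let $Q_1$ maximize it, and put $Q_\theta=(1-\theta)Q_0+\theta Q_1$. Set
$$\theta=1-\frac\omega2,\qquad\Delta=\frac\omega{16}\sqrt{\frac GT}.$$
The Lipschitz property gives $F(Q_\theta)\ge F(Q_0)+\omega/2$. Hence an optimal critic $f$ for $Q_\theta$ satisfies $(Q_1-Q_0)f\ge\omega/2$.

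When all models equal $Q_{\theta+\Delta}$, some model $g$ is picked at most $T/G$ times in expectation. Change that model to $Q_\theta$. By data processing,
$$\mathrm{KL}(Q_{\theta+\Delta}\|Q_\theta)\le\frac{\Delta^2}{\theta(1-\theta)}\le\frac G{64T}.$$
The two transcripts therefore have KL divergence at most $1/64$, and total variation distance at most $1/8$. So in the changed instance, models other than $g$ are picked at least $3T/8$ times in expectation. Since $TF(\widehat P_T)\ge\sum_tf(X_t)$,
$$\mathrm{Regret}(T)\ge\frac{3T}8\cdot\frac{\Delta\omega}2\ge\frac{\omega^2}{100}\sqrt{GT}.\qquad∎$$

### C.2 Proof of Theorem 4

In the construction, a critic is paid for guessing rare random bits, and each sample carries a checksum of the earlier bits. Online, a bit must be guessed before any checksum covers it. Under a fixed law, the checksums leave only a few competitive guesses.

Put $k=\lfloor D^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}\rfloor\in[1,T]$ and $\rho=k/T$.

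**(1) Checksums.** An *address* is a pair $(i,u)\in[k]\times[2k]$. Let $\mathcal Y$ be a vector space over $\mathbb F_2$ with $8k^3\le|\mathcal Y|<16k^3$. For each address, choose a linear map $H_{i,u}:\mathbb F_2^{i-1}\to\mathcal Y$. On a longer string, $H_{i,u}$ acts on the first $i-1$ bits. We require the following property.

> (∗) If two strings $v,v'$ of length $m\le k$ first differ at position $j<m$, then $H_{i,u}(v)=H_{i,u}(v')$ for at most $m-j$ addresses with $j<i\le m$.

To see that such maps exist, choose them independently and uniformly. Fix $j$, the value $L=m-j$, and coordinates $j,\dots,m-1$ of $v+v'$. Each relevant address gives equality independently with probability $1/|\mathcal Y|$. So more than $L$ of them do so with probability at most
$$(2k^2/|\mathcal Y|)^{L+1}\le(4k)^{-L-1}.$$
By a union bound, (∗) fails with probability at most $k\sum_{L\ge1}2^L(4k)^{-L-1}<1$.

**(2) The score.** An outcome is $x=(i,u,y,s)$, where $(i,u)$ is an address, $y\in\mathcal Y$ and $s\in\{-1,0,1\}$. There are at most $96k^5$ outcomes. For a binary string $v$ of length $|v|\le k$ and a set $A$ of at most $k-|v|$ addresses, define
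$$a_v(x)=\begin{cases}(-1)^{v_i}s,&i\le|v|,\\ |s|,&i>|v|,\end{cases}\qquad c_{v,A}(x)=\begin{cases}\mathbf 1\{y\ne H_{i,u}(v)\},&i\le|v|,\\ \frac12\mathbf 1\{(i,u)\notin A\},&i>|v|.\end{cases}$$
The critics are $f_{v,A}=a_v-4\rho\,c_{v,A}$, with values in $[-5,1]$. We work with these and rescale to $[0,1]$ at the end, which divides $b$ and $V$ by six.

**(3) The online regret is large.** We define a process that builds a string $\sigma$ one bit at a time, starting at stage $i=1$. At each round of stage $i$, it emits $(i,u,H_{i,u}(\sigma),s)$, where $u$ is uniform. Independently, $s$ equals $1$ or $-1$ with probability $\rho/2$ each, and equals $0$ otherwise.

When $s\ne0$, the process defines $\sigma_i$ by $(-1)^{\sigma_i}=s$ and moves to the next stage. After completing stage $k$, it emits $(k,1,H_{k,1}(\sigma),0)$ at every remaining round.

Every critic has nonpositive conditional mean at every round. At a stage $i\le|v|$, the term $a_v$ has mean zero. At a stage $i>|v|$, at least half of the addresses $(i,u)$ lie outside $A$, so the mean is at most $\rho-4\rho\cdot\frac14=0$. After stage $k$, we have $a_v=0$. Thus $F(P_t)\le0$ for all $t$.

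Pad the final string $\sigma$ to length $k$. The critic $f_{\sigma,\varnothing}$ matches all checksums and earns one for each completed stage. With $B\sim\mathrm{Bin}(T,k/T)$, equation (1) gives
$$V(T)\ge\mathbb E\min\{k,B\}=k-\tfrac12\mathbb E|B-k|\ge k-\tfrac12\sqrt k\ge\frac k2.$$

**(4) Few strings matter under a fixed law.** Fix $P$, and let $c(v)=\min_APc_{v,A}$. Call $v$ *efficient* if $c(v)<c(w)$ for every proper prefix $w$ of $v$. We claim that there are at most $2k+1$ efficient strings.

Suppose that two efficient strings $v,v'$ of length $m$ first differ at $j<m$. Let $\Gamma$ be the set of addresses counted in (∗), and let
$$E=\{x:j<i\le m,\ (i,u)\notin\Gamma\}.$$
Let $A$ attain $c(v)$, and let $w$ be the prefix of $v$ of length $j$. The set $A\cup\Gamma$ is allowed for $w$, because its size is at most $(k-m)+(m-j)=k-j$.

Compare $c_{w,A\cup\Gamma}$ with $c_{v,A}$. They agree when $i\le j$. The former is no larger when $i>m$, and it is at most $\frac12\mathbf 1_E$ when $j<i\le m$. Hence $c(v)<c(w)$ implies
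$$P\big(E\cap\{y\ne H_{i,u}(v)\}\big)<\tfrac12P(E).$$
The same inequality holds for $v'$. But on $E$ the two checksums differ, so $y$ disagrees with at least one of them. Adding the two inequalities gives $P(E)<P(E)$, a contradiction. Efficient strings of equal length can therefore differ only in their last bit, which proves the claim.

**(5) The bias is small.** Given $(v,A)$, let $w$ be the shortest prefix of $v$ that minimizes $c$ among all prefixes of $v$, including $v$ itself. Then $w$ is efficient, $c(w)\le Pc_{v,A}$, and $a_w\ge a_v$ pointwise. Also $Pa_w-4\rho\,c(w)\le F(P)$. It follows that
$$F(\widehat P_n)-F(P)\le\max_{w\text{ efficient}}(\widehat P_n-P)a_w+4\rho\max_{v,A}(P-\widehat P_n)c_{v,A}.$$
The first maximum has at most $2k+1$ terms, and the second has at most $2^{k+1}(2k^2+1)^k$. Hoeffding's maximal inequality gives
$$b(n)\le C\min\Big\{1,\sqrt{\frac{\log(2k)}n}\Big\}+C\rho\min\Big\{1,\sqrt{\frac{k\log(2k)}n}\Big\}.$$
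Now use $\min\{1,\sqrt z\}\le z^\alpha$ and $\rho k^\alpha=k^{1+\alpha}/T\le D^\alpha$. This gives the stated bound on $b$. After rescaling,
$$V(T)\ge\frac k{12}\ge\frac1{24}D^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}.\qquad∎$$

### C.3 Proof of Proposition 1

Take a prime $p\in[10d^2,20d^2]$ and $\mathcal X=\mathbb F_p^2$. The critics are the indicators of graphs of polynomials of degree less than $d$. There are $p^d$ of them, so Hoeffding's maximal inequality gives the bound on $b$. The uniform distribution on a graph has score $1$, and the uniform distribution on $\mathcal X$ has score $1/p\le0.1$.

First let each model be uniform on the graph of an independent random polynomial. Let $E_g$ be the event that model $g$ is sampled more than $d$ times or is returned. Then $\sum_g\Pr(E_g)\le G/10+1$, so $\Pr(E_g)\le1/5$ for some $g$.

Replace that model by the uniform distribution on $\mathcal X$. The event $E_g$ depends on model $g$ only through its first $d$ samples. A random polynomial takes independent uniform values at $d$ distinct points, so the law of these samples changes by at most $d^2/(2p)\le1/20$ in total variation. Hence the only good model is returned with probability at most $1/4$. Averaging over the polynomials gives fixed models for which the same bound holds. ∎
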